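# A SHORT PROOF OF THE PENOT–ZĂLINESCU CONVERGENCE THEOREM FOR MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot and Zălinescu proved that in reflexive Banach spaces, under a qualification condition of Attouch–Brezis type on the limit, bounded convergence of maximal monotone operators passes to their partial operators, sums and linear compositions. We derive this theorem, including its maximality assertions, from one application of the uniform boundedness principle and one application of the sandwich theorem. The argument needs reflexivity only for the space on which the resulting operator acts. For partial operators it also gives a Hölder estimate on bounded sets, with the optimal exponent $1/2$.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 49J53.

*Key words and phrases.* Bounded convergence, exact penalty, Fitzpatrick function, maximal monotone operator, qualification condition, sandwich theorem.

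## 1. Introduction

Many maximal monotone operators met in practice are assembled from simpler ones by addition and by composition with linear maps. When the pieces are approximated, one wants to know whether the assembled operators remain maximal and converge. For sums, this question was studied by Attouch–Moudafi–Riahi [1] and Pennanen–Revalski–Théra [6] in Hilbert spaces under an interiority condition, and by Pennanen–Rockafellar–Théra [7] in finite dimensions. Penot and Zălinescu [11, Thm. 4.3] answered it in reflexive spaces, under a condition of Attouch–Brezis type, by a theorem on partial operators which covers sums and compositions at once.

Their proof, the only one we know at this level of generality, converts the convergence of the operators into that of specially designed representative functions. It draws on continuity theorems for the conjugation of nonconvex functions [8], a stability result for qualification conditions [9], a maximality theorem for partial operators [10], the Robinson–Ursescu theorem and Rockafellar's surjectivity theorem.

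This note gives a proof which uses none of these results. We first put the qualification condition in a form which is visibly stable under perturbation. In that form it shows that the constraint $y=0$ defining the partial operator can be replaced by an exact penalty added to the Fitzpatrick function. A single separation then yields both maximality and the uniform bounds needed for convergence. The separation technique comes from Simons–Zălinescu [13], [14] and Borwein [2]. Our contribution is to apply it to the penalized inequality (3.2) below.

## 2. A stable qualification condition

We begin with the notation for bounded convergence. For subsets $C,D$ of a normed space and $\rho>0$, set
$$e_\rho(C,D):=\sup\{d(a,D)\mid a\in C,\ \|a\|\le\rho\},\qquad \sup\emptyset:=0 .$$
We write $C\subset b\text{-}\liminf C_n$ if $e_\rho(C,C_n)\to0$ for every $\rho$. Equivalently, $d(a_n,C_n)\to0$ for each bounded sequence $(a_n)$ in $C$. If in addition $e_\rho(C_n,C)\to0$ for every $\rho$, then $(C_n)$ *converges boundedly* to $C$, written $(C_n)\xrightarrow{b}C$.

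Throughout, $X$ and $Y$ are real Banach spaces and $X$ *is reflexive*. Products carry the Euclidean combination of the norms of their factors, and operators are identified with their graphs. An operator $F:X\times Y\rightrightarrows X^*\times Y^*$ is thus a subset of $W:=X\times Y\times X^*\times Y^*$. For $z=(x,y,x^*,y^*)$ and $w=(u,v,u^*,v^*)$ in $W$ we put, in the spirit of [12],
$$c(z):=\langle x,x^*\rangle+\langle y,y^*\rangle,\qquad z\cdot w:=\langle x,u^*\rangle+\langle u,x^*\rangle+\langle y,v^*\rangle+\langle v,y^*\rangle .$$
The components of $z$ and $w$ will always be named in this way. One has
$$c(z\pm w)=c(z)\pm z\cdot w+c(w),\qquad |z\cdot w|\le\|z\|\,\|w\|,\qquad |c(z)|\le\tfrac12\|z\|^2. \tag{2.1}$$
The same notation and relations are used on $X\times X^*$ and $Y\times Y^*$.

A point $z$ is *monotonically related* to $F$ if $c(z-w)\ge0$ for all $w\in F$. The operator $F$ is *monotone* if all its points have this property, and *maximal monotone* if, moreover, no other point has it. A maximal monotone $F$ is therefore nonempty and satisfies
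$$\inf_{w\in F}c(z-w)\le0\quad\text{for all } z,\quad\text{with equality exactly when } z\in F. \tag{2.2}$$
Hence its Fitzpatrick function [5],
$$f_F(z):=\sup_{w\in F}\,\big(z\cdot w-c(w)\big)=c(z)-\inf_{w\in F}c(z-w),$$
is convex, satisfies $f_F\ge c$, and coincides with $c$ on $F$.

We rely on two textbook facts. The first is the uniform boundedness principle: a pointwise bounded sequence in $Y^*$ is bounded in norm [4, Thm. 2.2]. The second is the sandwich form of the Fenchel–Rockafellar duality theorem.

**Lemma 2.1** (see [4, Thm. 1.12]). *Let $E$ be a normed space, let $f:E\to\mathbb R\cup\{+\infty\}$ be convex and not identically $+\infty$, and let $g:E\to\mathbb R$ be convex and continuous. If $f+g\ge0$, then $-g\le\ell\le f$ for some continuous affine function $\ell$.*

For $k\ge1$, consider the following property of a set $F\subset W$:
$$\forall y^*\in Y^*,\ \exists w=(u,v,u^*,v^*)\in F:\qquad \|w\|\le k,\quad \|y^*\|\le k\langle v,y^*\rangle. \tag{$Q_k$}$$
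It implies $(Q_l)$ for every $l\ge k$.

**Lemma 2.2.** *Let $F,F'$ be nonempty subsets of $W$.*

(a) *If $Y=\mathbb R_+\operatorname{Pr}_Y(\operatorname{dom}F)$, then $F$ satisfies $(Q_k)$ for some $k\ge1$.*

(b) *If $F$ satisfies $(Q_k)$ and $e_k(F,F')<1/(2k)$, then $F'$ satisfies $(Q_{2k})$.*

*Proof.* (a) Otherwise, for each integer $k\ge1$ there is $y_k^*$ such that $k\langle v,y_k^*\rangle<\|y_k^*\|$ for all $w\in F$ with $\|w\|\le k$. For large $k$ such points $w$ exist, so $y_k^*\ne0$ and we may rescale to have $\|y_k^*\|=k$. Then each $v\in\operatorname{Pr}_Y(\operatorname{dom}F)$ satisfies $\langle v,y_k^*\rangle<1$ for all large $k$. By the hypothesis, $\sup_k\langle y,y_k^*\rangle<\infty$ for every $y\in Y$. Applying this to $y$ and $-y$ shows that $(y_k^*)$ is pointwise bounded, which contradicts the uniform boundedness principle.

(b) Given $y^*$, take $w\in F$ as in $(Q_k)$ and $w'\in F'$ with $\|w'-w\|<1/(2k)$. Then $\|w'\|\le2k$, and the $Y$-component $v'$ of $w'$ satisfies $\langle v',y^*\rangle\ge\|y^*\|/k-\|y^*\|/(2k)=\|y^*\|/(2k)$. □

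## 3. An exact penalty

Let $L:=\{z\in W\mid y=0\}$ and $\pi z:=(x,x^*)$. The *partial operator* of $F\subset W$ is
$$G:=\pi(F\cap L)=\{(x,x^*)\mid \exists y^*\in Y^*:\ (x,0,x^*,y^*)\in F\}. \tag{3.1}$$
Since $c(z)=c(\pi z)$ on the subspace $L$, the operator $G$ is monotone whenever $F$ is. The next result is the core of the proof.

**Proposition 3.1.** *Let $F\subset W$ be maximal monotone and satisfy $(Q_k)$. Then there exists $\bar z\in F\cap L$ such that $c(\pi\bar z)=-\frac12\|\pi\bar z\|^2$ and $\|\bar z\|\le4k^3$.*

*Proof.* Set $g(z):=\frac12\|\pi z\|^2+k^3\|y\|$. We claim that
$$f_F(z)+g(z)\ge0\qquad\forall z\in W. \tag{3.2}$$
If $\|y^*\|\le k^3$, then $f_F(z)\ge c(z)=c(\pi z)+\langle y,y^*\rangle\ge-g(z)$. If $\|y^*\|>k^3$, then $(Q_k)$ gives $w\in F$ with $\|w\|\le k$ and $\langle v,y^*\rangle\ge k^2$, so that
$$\begin{aligned}
f_F(z)&\ge\pi z\cdot\pi w+\langle y,v^*\rangle+\langle v,y^*\rangle-c(w)\\
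&\ge-\tfrac12\|\pi z\|^2-\tfrac12k^2-k\|y\|+k^2-\tfrac12k^2\ \ge\ -g(z).
\end{aligned}$$
This proves (3.2).

By Lemma 2.1 there is a continuous affine function $\ell$ on $W$ with $-g\le\ell\le f_F$. Since $g$ vanishes on the subspace $\{(0,0,0)\}\times Y^*$, the function $\ell$ is bounded below there, and so it does not depend on $y^*$. As $X$ is reflexive, it follows that
$$\ell(z)=z\cdot\bar z+\alpha\qquad\text{for some }\bar z=(\bar x,0,\bar x^*,\bar y^*)\in L,\ \alpha\in\mathbb R .$$
Put $t:=\|\pi\bar z\|$. At the points $(0,y,0,0)$, the inequality $\ell\ge-g$ gives $\|\bar y^*\|\le k^3$. At the points $(x,0,x^*,0)$ it gives
$$\alpha\ge\sup_{x,x^*}\big(-\langle x,\bar x^*\rangle-\langle\bar x,x^*\rangle-\tfrac12\|x\|^2-\tfrac12\|x^*\|^2\big)=\tfrac12t^2 .$$
Because $\ell\le f_F=c$ on $F$, we obtain
$$c(w)-w\cdot\bar z\ge\tfrac12t^2\qquad\forall w\in F. \tag{3.3}$$
Adding $c(\bar z)=c(\pi\bar z)$ to both sides yields
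$$c(w-\bar z)\ge c(\pi\bar z)+\tfrac12t^2\ge0\qquad\forall w\in F.$$
Thus $\bar z\in F$ by maximality, and the choice $w=\bar z$ shows that $c(\pi\bar z)=-\frac12t^2$.

Finally, $(Q_k)$ provides $w\in F$ with $\|w\|\le k$ and $\langle v,\bar y^*\rangle\ge0$. For this $w$, (3.3) gives $\frac12t^2\le\frac12k^2+kt$. Hence $t\le3k$ and $\|\bar z\|\le3k+k^3\le4k^3$. □

**Corollary 3.2.** *Let $F\subset W$ be maximal monotone and satisfy $(Q_k)$. For every $a\in X\times X^*$ with $\|a\|\le p$ there exists $z\in F\cap L$ such that*
$$c(\pi z-a)=-\tfrac12\|\pi z-a\|^2,\qquad\|z\|\le5(k+p)^3. \tag{3.4}$$
*If $a$ is monotonically related to the partial operator $G$, in particular if $a\in G$, then $\pi z=a$. Consequently, $G$ is maximal monotone.*

*Proof.* Write $a=(x_0,x_0^*)$ and $\hat a:=(x_0,0,x_0^*,0)$. The translate $F-\hat a$ is maximal monotone and satisfies $(Q_{k+p})$. Apply Proposition 3.1 to it and set $z:=\bar z+\hat a$. Then (3.4) holds, since $4(k+p)^3+p\le5(k+p)^3$. If $a$ is monotonically related to $G$, then $c(\pi z-a)\ge0$, and (3.4) forces $a=\pi z\in G$. □

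## 4. Convergence of partial operators

We can now prove the main result. It contains [11, Thm. 4.3], where it is also assumed that $Y$ is reflexive and that $(F_n)\xrightarrow{b}F$.

**Theorem 4.1.** *Let $X$ be a reflexive Banach space and $Y$ a Banach space. Let $F,F_n:X\times Y\rightrightarrows X^*\times Y^*$ be maximal monotone, with partial operators $G,G_n$ as in* (3.1). *Suppose that*
$$Y=\mathbb R_+\operatorname{Pr}_Y(\operatorname{dom}F)\qquad\text{and}\qquad F\subset b\text{-}\liminf F_n .$$
*Then $G$ is maximal monotone, so is $G_n$ for all large $n$, and $(G_n)\xrightarrow{b}G$. More precisely, there exist $k\ge1$ and $n_0$ such that, for all $n\ge n_0$ and $p>0$,*
$$\max\{e_p(G,G_n),\,e_p(G_n,G)\}\le\big(4R\varepsilon_n+\varepsilon_n^2\big)^{1/2}, \tag{4.1}$$
*where $R:=5(k+p)^3$ and $\varepsilon_n:=e_R(F,F_n)$.*

*Proof.* By Lemma 2.2 there are $k$ and $n_0$ such that $F$ and all $F_n$ with $n\ge n_0$ satisfy $(Q_k)$. Their partial operators are maximal monotone by Corollary 3.2.

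Fix $n\ge n_0$ and $a\in G\cup G_n$ with $\|a\|\le p$. Apply Corollary 3.2 at the point $a$ to both $F$ and $F_n$. This gives $z\in F\cap L$ and $z'\in F_n\cap L$, each of norm at most $R$. One of the points $\pi z\in G$, $\pi z'\in G_n$ equals $a$. So, with $t:=\|\pi z-\pi z'\|$, relation (3.4) for the other point gives
$$c(z-z')=c(\pi z-\pi z')=-\tfrac12t^2 ,$$
and both $d(a,G)$ and $d(a,G_n)$ are at most $t$.

For $\varepsilon>\varepsilon_n$ choose $w\in F_n$ with $\|w-z\|\le\varepsilon$. By the monotonicity of $F_n$ and (2.1),
$$0\le c(w-z')=c(z-z')+(z-z')\cdot(w-z)+c(w-z)\le-\tfrac12t^2+2R\varepsilon+\tfrac12\varepsilon^2 .$$
Letting $\varepsilon\downarrow\varepsilon_n$ proves (4.1). For each fixed $p$ we have $\varepsilon_n\to0$, and therefore $(G_n)\xrightarrow{b}G$. □

Two of the computations above have counterparts in [11]. The second case in the proof of (3.2) is close to the proof of [11, Thm. 4.1], and the last use of monotonicity adapts [11, (4.6)–(4.7)]. The saving comes from Proposition 3.1, which produces the comparison points together with their bounds, without prior knowledge that $G$ or $G_n$ is maximal.

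**Example 4.2.** The exponent $1/2$ in (4.1) cannot be increased. Let $X=Y=\mathbb R$ and $F:=\partial h$, where $h(x,y):=\max\{x^2,y\}$, and let $F_n(x,y):=F(x,y+1/n)$. These subdifferentials of finite convex functions are maximal monotone with domain $\mathbb R^2$, and $e_\rho(F,F_n)\le1/n$ for all $\rho$. Here $G(x)=\{2x\}$, while $(n^{-1/2},0)\in G_n$ because $(0,1)\in\partial h(n^{-1/2},1/n)$. Hence $e_1(G_n,G)\ge2/\sqrt{5n}$.

## 5. Applications to sums and compositions

The passage to sums and compositions uses the change of variables of [10] and [11, Sect. 5], which we include for completeness. In this section $X$ is still reflexive, and $A,A_n:X\to Y$ are continuous linear maps with $\|A_n-A\|\to0$. Given $F,F_n\subset W$, set
$$H:=\{(x,x^*+A^*y^*)\mid(x,Ax,x^*,y^*)\in F\},$$
and define $H_n$ in the same way from $F_n$ and $A_n$.

**Corollary 5.1.** *Let $F,F_n\subset W$ be maximal monotone with $F\subset b\text{-}\liminf F_n$, and suppose that $Y=\mathbb R_+\{Ax-y\mid(x,y)\in\operatorname{dom}F\}$. Then $H$ is maximal monotone, so is $H_n$ for all large $n$, and $(H_n)\xrightarrow{b}H$.*

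*Proof.* The linear map $T_Az:=(x,\,y-Ax,\,x^*+A^*y^*,\,y^*)$ is continuous, has inverse $T_{-A}$ and preserves $c$. Hence $T_A(F)$ and $T_{A_n}(F_n)$ are maximal monotone. Their partial operators are $H$ and $H_n$, and $T_A(F)$ satisfies the qualification condition of Theorem 4.1 because $Y=-Y$. Every bounded sequence in $T_A(F)$ has the form $(T_Az_n)$ with $(z_n)$ bounded in $F$, and
$$d\big(T_Az_n,T_{A_n}(F_n)\big)\le\|A-A_n\|\,\|z_n\|+(1+\|A_n\|)\,d(z_n,F_n)\to0 .$$
So Theorem 4.1 applies. □

**Corollary 5.2.** *Let $M,M_n:X\rightrightarrows X^*$ and $N,N_n:Y\rightrightarrows Y^*$ be maximal monotone, with $M\subset b\text{-}\liminf M_n$ and $N\subset b\text{-}\liminf N_n$. Suppose that $Y=\mathbb R_+(A(\operatorname{dom}M)-\operatorname{dom}N)$. Then $M+A^*NA$ is maximal monotone, so is $M_n+A_n^*N_nA_n$ for all large $n$, and*
$$(M_n+A_n^*N_nA_n)\xrightarrow{b}M+A^*NA .$$

*Proof.* Let $F(x,y):=M(x)\times N(y)$ and $F_n(x,y):=M_n(x)\times N_n(y)$. These operators are monotone, and $F\subset b\text{-}\liminf F_n$. If $z$ is monotonically related to $F$, then
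$$\inf_{a\in M}c\big((x,x^*)-a\big)+\inf_{b\in N}c\big((y,y^*)-b\big)\ge0 .$$
By (2.2) for $M$ and $N$, both infima vanish and $z\in F$. Thus $F$ is maximal monotone, and likewise $F_n$. Now apply Corollary 5.1. □

The choice $M=M_n=0$ gives the result on compositions [11, Cor. 5.3]. The choice $Y=X$, $A=A_n=I_X$ gives the theorem on sums [11, Cor. 5.4].

**Corollary 5.3.** *Let $M,M_n,N,N_n$ be maximal monotone operators on a reflexive Banach space $X$, with $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$. If $X=\mathbb R_+(\operatorname{dom}M-\operatorname{dom}N)$, then $M+N$ is maximal monotone, so is $M_n+N_n$ for all large $n$, and $(M_n+N_n)\xrightarrow{b}M+N$.*

For constant sequences these corollaries reduce to maximality theorems, for which we claim no novelty. Short proofs of the sum theorem by convex analysis, under various qualification conditions, are given in [2], [14] and [15], and compositions with only $X$ reflexive are treated in [2]. Quantitative stability results in Hilbert spaces go back to [1]. The recent counterexamples to Rockafellar's sum conjecture in the preprints of Yang [16] and Boţ [3] show that the reflexivity of $X$ cannot be dropped from Corollary 5.3, even for constant sequences.
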